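# The Communication Cost of List-Level Distribution Coupling with Applications to Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to make list-level coupling nearly optimal. Alice draws $K$ i.i.d. samples from $p$ and Bob draws one sample from $q$. Both marginals must be exact, and the probability that Bob's sample is in Alice's list must be within $\varepsilon$ of the optimum for every pair $(p,q)$. For fixed $K\ge2$ and an alphabet of size $N$, we show that the cost is $\min\{N,\varepsilon^{-2}\}$ bits, up to a factor $O(\log(1/\varepsilon))$. One message attains the upper bound, while the lower bound allows any number of rounds. A single sample is exponentially cheaper: for $K=1$ and large alphabets, the optimal one-way cost is $\Theta(\log^3(1/\varepsilon))$. As an application, we show that conditionally drafter-invariant speculative decoding can come arbitrarily close to the optimal acceptance probability. It uses spare draft tokens that the target model never evaluates, and their number does not depend on the vocabulary. Strong drafter invariance loses an absolute constant for every $K$.

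## 1 Introduction

Suppose that Alice holds a distribution $p$, Bob holds a distribution $q$, and they would like their samples to agree. With full knowledge of both distributions they can agree with probability $1-d$, where $d=d_{\mathrm{TV}}(p,q)$. With shared randomness alone, the best worst-case guarantee is $(1-d)/(1+d)$ [1, 4].

Rowan, Phan and Khisti [20] studied the list-level problem, in which Alice produces $K$ independent drafts and Bob's sample is accepted if it equals one of them. This is the verification step of multi-draft speculative decoding. Their Gumbel-max list sampling (GLS) gives a verifier that never reads the drafter's logits. However, its acceptance probability falls short of the optimum with communication, which is the value of a transport problem involving all of $p$ and $q$.

In this paper we ask what Bob must learn about $p$ to close that gap. For one draft, Daliri, Musco and Suresh [4, Theorem 4] get within $\varepsilon$ of the optimum with an interactive protocol using $O(\log(N/\varepsilon))$ bits in expectation. For lists, we know of no earlier lower bound and no earlier protocol that substantially improves on sending a quantized copy of $p$. Exactness is a central difficulty. Speculative decoding must preserve $q$, whereas subsampling and hashing ordinarily introduce bias.

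Our contributions are:

1. We give a one-way protocol with exact marginals that is within $\varepsilon$ of the optimal list coupling and uses $O(K\varepsilon^{-2}\log(K/\varepsilon))$ bits on any alphabet.
2. For fixed $K\ge2$, we prove that $\Omega(\min\{N,\varepsilon^{-2}\})$ bits are necessary, even with interaction. For $K=1$, we show that the one-way cost on large alphabets is $\Theta(\log^3(1/\varepsilon))$.
3. We use these results to separate the two notions of drafter invariance in [20]. Given spare tokens, conditional invariance has no cost in acceptance probability in the limit, whereas strong invariance always has one.

## 2 Related work

**Couplings with restricted access.** Our shared randomness is the Poisson process familiar from correlated sampling and the Poisson matching lemma [1, 17]. Liu et al. [18] use it to improve on GLS without communication, and list the tradeoff with communication among their open questions. Lee [15] studies exact coupling of one pair of samples when the distributions can only be sampled. There, as in minibatch transport [5], a draft is placed at a random position of a batch and the batches are coupled. We borrow this device. For lists, our batches also carry likelihood-ratio weights, which must be normalized without bias.

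**Speculative decoding.** Single-draft verification uses a maximal coupling [3, 16]. Multi-draft verification was developed in [19, 21], and its optimal acceptance probability was characterized in [7, 11]. These verifiers read $p$. Edge–cloud systems such as [24] reduce the number of probabilities transmitted, but retain a full-vocabulary fallback for exact recovery.

**Communication complexity.** Our lower bound for lists adapts the Gaussian argument of Chakrabarti and Regev [2] for Gap-Hamming. We need a geometric-mean form of their rectangle inequality, which we prove. Our single-draft protocol uses the multiscale search of $\ell_0$-sampling [9], and its converse is a reduction from the universal relation [10]. Exact sampling in turnstile streams requires linear space [8]. We avoid this obstacle by combining Warner's debiasing of noisy answers [23] with the fact that Bob knows the law he must produce.

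## 3 Leave-one-out List Sampling

Let $p$ and $q$ be distributions on $\Omega=\{1,\dots,N\}$, and let $0<\varepsilon\le1/2$. For a random set $\mathcal L$ with a given law, the max-flow min-cut theorem gives

$$\max_{\text{couplings with }Y\sim q}\Pr[Y\in\mathcal L]=\min_{S}\{q(S^c)+\Pr[\mathcal L\cap S\ne\emptyset]\}.\tag{1}$$

The optimal acceptance probability for $K$ i.i.d. drafts is therefore [7]

$$\alpha_K(p,q)=\min_{S\subseteq\Omega}\{q(S^c)+g(p(S))\},\qquad g(s)=1-(1-s)^K.\tag{2}$$

**Definition 1.** In a *$b$-bit protocol*, Alice holds $p$, Bob holds $q$, and they exchange at most $b$ bits, using shared and private randomness. Alice outputs $X^{(1)},\dots,X^{(K)}$ and Bob outputs $Y$. Alice may show her drafts to Bob free of charge. The protocol is *one-way* if only Alice speaks. It is *$\varepsilon$-optimal* if, for all $p$ and $q$, the drafts have law $p^{\otimes K}$, $Y$ has law $q$, and

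$$\Pr[Y\in\{X^{(1)},\dots,X^{(K)}\}]\ge\alpha_K(p,q)-\varepsilon.$$

To see what changes with lists, note that $1-\alpha_1=\sum_x(q(x)-p(x))_+$ is a sum of separate contributions from the tokens. Now take $K=2$ and a set $S$ with $p(S)=1/2$. The list meets $S$ with probability $3/4$, so $S$ forces a rejection probability of $(q(S)-3/4)_+$. Whether this threshold is crossed is a collective property of the tokens, and locating it to accuracy $\varepsilon$ by sampling takes about $\varepsilon^{-2}$ samples. Our protocol draws a shared sample of this order and solves the transport problem on it.

Let $K\ge2$. The parties share a unit-intensity Poisson process on $\Omega\times[0,\infty)^2$. A point $z=(x,u,s)$ has a *token* $x$, a *height* $u$ and a *time* $s$, and it lies *under* a function $f$ if $u<f(x)$. Points under $f$ arrive at rate $\sum_xf(x)$. Their tokens are i.i.d. with law proportional to $f$, independently of the times.

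Set $t=\lceil\varepsilon^{-2}\rceil$ and $M=\lceil2K/\varepsilon\rceil$. Let $v(x)$ be $Kp(x)$ rounded up to an integer power of $1+\varepsilon/K$, with $v(x)=0$ if $p(x)=0$. Write $\kappa=\sum_xv(x)\in[K,K+\varepsilon]$ and $\bar p=v/\kappa$. Since $\bar p\le(1+\varepsilon/K)p$, we have $p^{\otimes K}\ge(1-\varepsilon)\bar p^{\otimes K}$. Give each point the weight

$$a(z)=\begin{cases}\dfrac{q(x)}{v(x)}\,\mathbf 1\{u<v(x)\}&\text{if }0<q(x)\le v(x)\le Mq(x),\\[6pt] \mathbf 1\{u<q(x)\}&\text{otherwise.}\end{cases}$$

Then $0\le a\le1$, only points under $Mq$ have positive weight, and $\int a\,du=q(x)$ for every $x$.

Let $\Pi$ be the set of points under $\max\{v,Mq\}$ with time at most $t$. Let $C$ and $C'$ count its points under $v$ and under $Mq$, and let $W$ be its total weight. Dividing the weights by $W$ would bias Bob's sample. We instead normalize each point using only the *other* points:

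$$\Lambda(\Pi)=\frac{\mathbf 1\{C<4Kt,\ C'<2Mt\}}{W+1},\qquad \hat q(z)=a(z)\,\Lambda(\Pi\setminus\{z\}).\tag{3}$$

Since $W-a(z)+1\ge W$, these masses sum to at most one. Assign the remainder to a symbol $\star$. The procedure is as follows.

1. Let $z_1,\dots,z_C$ be the points of $\Pi$ under $v$ in time order, with tokens $x_1,\dots,x_C$. If $K\le C\le4Kt$, Alice picks distinct uniformly random indices $i_1,\dots,i_K$ and takes $x_{i_1},\dots,x_{i_K}$ as provisional drafts. Otherwise she draws provisional drafts privately from $\bar p^{\otimes K}$.
2. With probability $1-\varepsilon$ she outputs these drafts. Otherwise she outputs a sample from $(p^{\otimes K}-(1-\varepsilon)\bar p^{\otimes K})/\varepsilon$.
3. Bob draws from $\hat q$. If indices were picked, he couples this draw optimally with the random set $\{z_{i_1},\dots,z_{i_K}\}$, conditionally on $\Pi$. He outputs the token of the chosen point, or an independent $Y_0\sim q$ if he drew $\star$.

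All proofs are in Appendix A.

**Proposition 1.** *The drafts have law $p^{\otimes K}$, Bob's output has law $q$, and the acceptance probability is at least $\alpha_K(p,q)-9\varepsilon$.*

Bob needs to know which of his points Alice holds and the value of $v$ at those points. He can find out by asking membership questions, so we introduce the following model.

An *oracle protocol* with parameters $(h,m,Q,n)$ works as follows. Alice produces her drafts, sends an $h$-bit header, and forms a set $\mathcal A$ of at most $m$ items from a fixed countable universe. Bob forms a list $Y_1,\dots,Y_n$, each entry having marginal law $q$. He names at most $Q$ distinct items and is told which belong to $\mathcal A$. He then outputs an entry of his list, possibly chosen at random.

Hashing would answer these questions with occasional errors. The next lemma cancels the bias from those errors exactly.

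**Lemma 1 (Lossless hashing).** *Every oracle protocol can be converted into a one-way protocol with $h+m\lceil\log_2(4mnQ/\varepsilon)\rceil$ bits. Its joint output law is obtained by running the oracle protocol and, with probability $\varepsilon$, replacing Bob's output by a uniformly chosen entry of his list.*

We can now state our main result.

**Theorem 1 (Cost of list coupling).** *There are absolute constants $c,n_0>0$ such that the following hold for every $K\ge2$.*

1. *There is a one-way $\varepsilon$-optimal protocol with $O(\min\{N,K\varepsilon^{-2}\}\log(K/\varepsilon))$ bits. It does not show the drafts to Bob.*
2. *Let $n$ be an integer with $n_0\le n\le\min\{(N-1)/2,\,c\varepsilon^{-2}\}$. Every $\varepsilon$-optimal protocol, with any number of rounds, has*
$$b\ge cn-K\lceil\log_2(2n+1)\rceil.$$
*If the drafts are not shown, then $b\ge cn$.*

*Remark 1.* Part 2 still holds if the laws of the draft tuple and of $Y$ may each be off by $\varepsilon$ in total variation. For fixed $K\ge2$, it also gives an $\Omega(\min\{\sqrt N,1/\varepsilon\})$ bound on expected communication. The logarithmic protocol of [4] thus has no counterpart for two drafts.

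With one draft, the same hashing lemma gives a much smaller cost.

**Theorem 2 (One draft).** *For $K=1$ there is a one-way $\varepsilon$-optimal protocol with $O(\log^3(1/\varepsilon))$ bits. For small $\varepsilon$ and $N\ge1/\varepsilon$, every one-way $\varepsilon$-optimal protocol needs $\Omega(\log^3(1/\varepsilon))$ bits.*

Appendix A.6 extends our protocol to drafts with different distributions.

## 4 Application to speculative decoding without draft logits

### 4.1 Problem setup and notions of invariance

At each context, $p$ and $q$ are the next-token distributions of the draft and target models. Following [20], a scheme is *conditionally drafter invariant* if the law of its output, given the shared randomness, the context and the drafted tokens, is the same for all draft models. It is *strongly drafter invariant* if this law does not depend on the drafted tokens either.

We allow the drafter to produce *spare tokens*. These are further samples from $p$ that the verifier sees, so they count as drafted tokens in the definition above. They do not count toward acceptance and require no additional evaluation of either model.

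### 4.2 A nearly optimal conditionally invariant verifier

By von Neumann's observation [22], the order of two distinct i.i.d. tokens is a fair bit. As in steganography [6], a message masked with shared randomness can be written into these bits without changing the law of the tokens.

**Theorem 3.**

1. *For every $K\ge1$ and $\varepsilon$, there is a scheme in which Alice sends only $K+s$ i.i.d. tokens from $p$. Bob's output is a function of these tokens, $q$ and the shared randomness. It has law $q$, and it is among the first $K$ tokens with probability at least $\alpha_K(p,q)-\varepsilon$. One can take $s=O(K^2\varepsilon^{-3}\log(K/\varepsilon))$, or $s=O(\varepsilon^{-1}\log^3(1/\varepsilon))$ when $K=1$.*
2. *There are absolute constants $\varepsilon_0,N_0>0$ such that, for all $K\ge1$ and $N\ge N_0$, every strongly invariant scheme with exact marginals has acceptance probability below $\alpha_K(p,q)-\varepsilon_0$ on some pair, however many spare tokens it uses.*

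For drafts of length $L$, run an independent $J$-draft copy of the scheme at each prefix reached by $J$ drafts. The verifier starts at the root and follows its own outputs until it leaves the draft tree. If it reaches depth $L$, it samples one more token directly.

The copy at a prefix uses randomness independent of the walk that led there. Each emitted token therefore has exactly the target conditional law, and each verification step accepts with probability at least $\alpha_J-\varepsilon$. The verifier reads only tokens, so it is conditionally drafter invariant. If explicit messages are used in place of spare tokens, a round costs $O(KL\varepsilon^{-2}\log(K/\varepsilon))$ bits beyond the drafts.

### 4.3 Limitations

We count communication only. The constants are not tuned, and a direct implementation of Lemma 1 takes time exponential in $Q$. Our benchmark is the token-level optimum, so we make no claim about block verification. Finally, Theorem 3 shows that conditional invariance permits substantial dependence on the drafter through its tokens. It does not promise that outputs remain similar when the drafter changes.

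## 5 Conclusion

Nearly optimal list coupling with exact marginals is possible with a message whose length does not depend on the alphabet. The length is of order $\log^3(1/\varepsilon)$ for one draft and, up to a logarithm, $\varepsilon^{-2}$ for any fixed larger number. Removing that logarithm and finding the optimal dependence on $K$ remain open.

## References

[1] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.

[2] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Computing*, 2012.

[3] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[4] M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.

[5] K. Fatras et al. Learning with minibatch Wasserstein: asymptotic and gradient properties. AISTATS 2020.

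[6] N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.

[7] Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR 2025.

[8] R. Jayaram, D. Woodruff, S. Zhou. Truly perfect samplers for data streams and sliding windows. PODS 2022.

[9] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

[10] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. Woodruff, M. Yahyazadeh. Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. arXiv:1704.00633.

[11] A. Khisti et al. Multi-draft speculative sampling: canonical decomposition and theoretical limits. ICLR 2025.

[12] J. F. C. Kingman. *Poisson Processes*. Oxford, 1993.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

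[15] H. Lee. Sample-only coupling with a retained draw. arXiv:2612.50499.

[16] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

[17] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Information Theory*, 2021.

[18] Y. Liu, S. Wan, Z. Gao, D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858.

[19] X. Miao et al. SpecInfer: accelerating large language model serving with tree-based speculative inference and verification. ASPLOS 2024.

[20] J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. NeurIPS 2025, arXiv:2506.05632.

[21] Z. Sun et al. SpecTr: fast speculative decoding via optimal transport. NeurIPS 2023.

[22] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 1951.

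[23] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.

[24] G. Yang et al. AsymSpec: efficient cloud-edge speculative decoding over asymmetric networks. arXiv:2608.04974.

# Appendices

## A Proofs

Notation introduced within a proof is local to it unless we refer back to it. Points of a shared Poisson process are named by their positions in a fixed measurable enumeration, so they can be used in items.

### A.1 Proof of Proposition 1

**Marginals.** Given $C$, the tokens $x_1,\dots,x_C$ are i.i.d. from $\bar p$. The provisional drafts therefore have law $\bar p^{\otimes K}$, and step 2 turns this into $p^{\otimes K}$.

Given $\Pi$, Bob's draw has law $\hat q$. For a Poisson process with diffuse intensity $\nu$, the Mecke equation [13, Chapter 4] states that $\mathrm E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathrm EF(z,\Pi)\,\nu(dz)$ for $F\ge0$. Since $\int a\,du=q(x)$, it gives

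$$\mathrm E\sum_{z\in\Pi\text{ with token }y}\hat q(z)=\omega\,q(y),\qquad\omega=t\,\mathrm E\Lambda(\Pi).$$

Summing over $y$ shows that $\star$ has probability $1-\omega$. Hence $\Pr[Y=y]=\omega q(y)+(1-\omega)q(y)=q(y)$.

**A uniform estimate.** On the support of $v$, define

$$\tilde a(x)=\min\{1,q(x)/v(x)\}\,\mathbf 1\{v(x)\le Mq(x)\}.$$

Then $a(z_i)\ge\tilde a(x_i)$. For $\theta\in[0,1]$, put

$$\phi(\theta)=\sum_xv(x)\min\{\tilde a(x),\theta\},\qquad\hat\phi(\theta)=\frac1t\sum_{i=1}^C\min\{\tilde a(x_i),\theta\}.$$

Tokens with $v(x)>Mq(x)$ have total $q$-mass at most $\kappa/M\le\varepsilon$. Since $v\ge Kp$,

$$\sum_x\min\{q(x),\theta Kp(x)\}-\varepsilon\le\phi(\theta)\le1.\tag{4}$$

Let $\Delta=\sup_\theta|\hat\phi(\theta)-\phi(\theta)|$. For $\theta>0$ and $w\ge0$ we have $\min\{w,\theta\}=\int_\theta^\infty w\mathbf 1\{w\le s\}\,\theta s^{-2}ds$, and $\theta s^{-2}ds$ has mass one on $[\theta,\infty)$. Thus $\Delta\le\sup_s|D_s|$, where $D_s$ is $t^{-1}\sum_i\tilde a(x_i)\mathbf 1\{\tilde a(x_i)\le s\}$ minus its mean.

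The process $D_s$ has independent centered increments. Its total variance is $t^{-1}\sum_xv(x)\tilde a(x)^2\le1/t$. Doob's inequality gives $\mathrm E\Delta\le2\varepsilon$.

**Acceptance.** Let $\mathcal E=\{K\le C<4Kt,\ C'<2Mt\}$. The counts $C$ and $C'$ are Poisson with means $\kappa t$ and $Mt$. Since $t\ge4$, Chebyshev's inequality gives

$$\Pr[\mathcal E^c]\le\frac{16}{9\kappa t}+\frac1{\kappa t}+\frac1{Mt}\le\frac2t\le\varepsilon.$$

Let $\beta=\min\{1,\,t/(W+1),\,Kt/C\}$. Using $\mathrm EW=t$ and $\operatorname{Var}W\le t$,

$$\mathrm E[1-\beta]\le\frac{\mathrm E(W+1-t)_+}{t}+\frac{\mathrm E(C-Kt)_+}{Kt}\le4\varepsilon.$$

On $\mathcal E$ we have $\hat q(z_i)\ge\tilde a(x_i)/(W+1)$. Sampling without replacement meets a fixed set at least as often as sampling with replacement. By (1), the conditional probability given $\Pi$ that Bob picks one of $z_{i_1},\dots,z_{i_K}$ is therefore at least

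$$\min_{S\subseteq\{1,\dots,C\}}\Big\{\sum_{i\notin S}\frac{\tilde a(x_i)}{W+1}+g(|S|/C)\Big\}.\tag{5}$$

Fix $S$, and let $s\mapsto g_0+\lambda s$ be the tangent to the concave function $g$ at $|S|/C$. Here $0\le\lambda\le K$. The expression in braces is at least

$$g_0+\sum_i\min\Big\{\frac{\tilde a(x_i)}{W+1},\frac\lambda C\Big\}\ge g_0+\beta\hat\phi(\lambda/K)\ge g_0+\phi(\lambda/K)-(1-\beta)-\Delta.$$

Using the set $\{x:q(x)>\lambda p(x)\}$ in (2) gives $\alpha_K\le g_0+\sum_x\min\{q(x),\lambda p(x)\}$. By (4), the quantity (5) is thus at least $\alpha_K-\varepsilon-(1-\beta)-\Delta$. Taking expectations, and losing $\varepsilon$ each for $\mathcal E^c$ and step 2, leaves $\alpha_K-9\varepsilon$. ∎

### A.2 Proof of Lemma 1

Let $D$ be the least power of two that is at least $4mnQ/\varepsilon$, and put $\eta=m/D$. The parties share an independent random function $H$ from items to $\{1,\dots,D\}$, with i.i.d. uniform values. Alice pads $H(\mathcal A)$ by a fixed rule to a set $\mathcal H$ of size exactly $m$, and sends it with her header.

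For Bob's queries $e_1,\dots,e_{Q'}$, where $Q'\le Q$, define

$$w_j=\frac{\mathbf 1\{H(e_j)\in\mathcal H\}-\eta}{1-\eta}.$$

Condition on everything in the oracle protocol before Bob's final choice, and on the restriction of $H$ to $\mathcal A$. The $w_j$ are then independent, and $\mathrm Ew_j$ is the true answer $\sigma_j^*=\mathbf 1\{e_j\in\mathcal A\}$.

Let $\mu_\sigma$ be Bob's distribution on list indices for the answer vector $\sigma$, defined arbitrarily if $\sigma$ is impossible. Set

$$\tilde\mu=\sum_{\sigma\in\{0,1\}^{Q'}}\mu_\sigma\prod_{j:\sigma_j=1}w_j\prod_{j:\sigma_j=0}(1-w_j).$$

By independence, the conditional mean of $\tilde\mu$ is $\mu_{\sigma^*}$. The coefficients sum to one. Since $\eta Q\le1/8$, their absolute values sum to

$$\prod_j(|w_j|+|1-w_j|)\le\Big(\frac{1+\eta}{1-\eta}\Big)^Q\le e^{3\eta Q}\le1+6\eta Q.$$

Every entry of $\tilde\mu$ is consequently at least $-3\eta Q\ge-\varepsilon/n$. It follows that $(1-\varepsilon)\tilde\mu+\varepsilon\,\mathrm{Unif}\{1,\dots,n\}$ is always a probability vector, and Bob samples his index from it. Its conditional mean is $(1-\varepsilon)\mu_{\sigma^*}+\varepsilon\,\mathrm{Unif}\{1,\dots,n\}$, as claimed. ∎

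Each list entry has law $q$. The conversion therefore preserves exact marginals and lowers the acceptance probability by at most $\varepsilon$.

### A.3 Proof of Theorem 1 and Remark 1

**Upper bound.** We implement the procedure of Section 3 as an oracle protocol. The header contains $\min\{C,4Kt+1\}$ and the indices $i_1,\dots,i_K$, if they were picked. If $C\le4Kt$, Alice's set contains two kinds of item for each $i$: the pair $(z_i,i)$, and the pair consisting of $z_i$ and the exponent of $v(x_i)$.

Bob's list consists of $Y_0$ and the tokens of the first $2Mt$ points under $Mq$, without a time limit. Each entry has law $q$.

If $C>4Kt$ or $C'>2Mt$, all masses in (3) vanish and Bob outputs $Y_0$. Otherwise, he queries each point $z=(x,u,s)\in\Pi$ under $Mq$ with every possible index, and with the exponent of every power of $1+\varepsilon/K$ in $[q(x),Mq(x)]$. If an exponent matches, he learns $a(z)=q(x)/v(x)$. If none matches, then $a(z)=\mathbf 1\{u<q(x)\}$ in both cases of the definition. He also learns which of his points are Alice's, and their indices. This determines $\hat q$ and lets him carry out step 3.

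There are $O(K\varepsilon^{-2})$ items and $h=O(K\log(K/\varepsilon))$. Both $Q$ and the list size are polynomial in $K/\varepsilon$. Proposition 1 and Lemma 1 give a $10\varepsilon$-optimal protocol with $O(K\varepsilon^{-2}\log(K/\varepsilon))$ bits.

Alternatively, Alice rounds $p$ down to multiples of $1/D$, where $D=\lceil KN/\varepsilon\rceil$. Sending the result takes $\lceil\log_2\binom{D+N}{N}\rceil=O(N\log(K/\varepsilon))$ bits. Its normalization $\bar p$ again satisfies $p^{\otimes K}\ge(1-\varepsilon)\bar p^{\otimes K}$. The parties draw provisional drafts from $\bar p^{\otimes K}$ using shared randomness, Bob couples with them optimally, and Alice applies step 2. This loses at most $2\varepsilon$. Rescaling $\varepsilon$ proves part 1.

**A hard family.** Use the $2n$ tokens $(i,\pm1)$, $1\le i\le n$, and one further token $\bot$. Let $s_0=1/(6K)$ and $r=g(s_0/2)/(s_0/2)$. On $[0,3s_0]$ we have $K/2\le g'\le K$, so $K/2\le r\le K$. For $x,y\in\{\pm1\}^n$, define

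$$p_x(i,x_i)=\frac{2s_0}n,\quad p_x(i,-x_i)=\frac{s_0}n,\qquad q_y(i,y_i)=\frac{rs_0}{2n},\quad q_y(i,-y_i)=\frac{rs_0}n,$$

and put the remaining masses on $\bot$. Let $\theta$ be the fraction of coordinates with $x_i=y_i$. We claim that

$$\tfrac1{400}(\theta-\tfrac12)_+\le1-\alpha_K(p_x,q_y)\le(\theta-\tfrac12)_+.\tag{6}$$

By (2), $1-\alpha_K=\max_S\{q_y(S)-g(p_x(S))\}$. The tokens other than $\bot$ have likelihood ratios $q_y/p_x\in\{r,r/2,r/4\}$. Those with ratio $r$ have total $p_x$-mass $s_0\theta$.

If $\bot\in S$, the objective equals $p_x(S^c)^K-q_y(S^c)$. This is nonpositive because $p_x(S^c)\le1/4$ and $r\ge1$. If $\bot\notin S$, deleting a token of ratio at most $r/2\le K/2$ cannot decrease the objective. On sets of ratio-$r$ tokens, the objective is the convex function $rs-g(s)$ of their mass $s$, so it is maximized at an endpoint. Hence

$$1-\alpha_K=\psi(\theta)_+,\qquad\psi(\theta)=rs_0\theta-g(s_0\theta).$$

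We have $\psi(0)=\psi(1/2)=0$ and $\psi''(\theta)=s_0^2K(K-1)(1-s_0\theta)^{K-2}\in[1/100,1/36]$. Thus $\psi\le0$ on $[0,1/2]$, and $1/400\le\psi'\le1$ on $[1/2,1]$. This proves (6).

**A rectangle inequality.** Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$. Let $P_\rho$ be the law of $n$ independent pairs of standard Gaussians with correlation $\rho$. The proof below follows the projection argument of [2].

**Lemma 2.** *For every $\lambda\ge1$ there is $\delta>0$ such that the following holds for all large $n$. If $h=\lambda/\sqrt n$ and $\gamma(A),\gamma(B)\ge e^{-\delta n}$, then*

$$\sqrt{P_h(A\times B)\,P_{-h}(A\times B)}\ge\tfrac14\gamma(A)\gamma(B).$$

*Proof.* Put $\eta=1/(3\lambda^2)$, $\lambda_0=\lambda\sqrt{1-\eta}$ and $k=\lfloor\eta n/2\rfloor$. By chi-square tail bounds there is $\delta_0>0$ such that, for large $n$, each of the following sets has measure at most $e^{-\delta_0n}$:

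- the set $\{|y|^2>(1+\eta)n\}$;
- the set $\{\operatorname{dist}(y,V)^2<(1-\eta)n\}$, for any subspace $V$ of dimension at most $k$.

For a law $\nu$ on $\mathbb R$ and $s\ge0$, define

$$J_s(\nu)=\Big(\int e^{su}d\nu\int e^{-su}d\nu\Big)^{1/2}.$$

This functional is translation invariant, and it is concave in $\nu$ by Cauchy–Schwarz. It is nondecreasing in $s$, since its square is $\iint\cosh(s(u-u'))\,d\nu\,d\nu$.

We have $J_{\lambda_0}(\mathcal N(0,1))=e^{\lambda_0^2/2}$. Truncating the exponentials and applying Pinsker's inequality gives $\zeta>0$ such that

$$D_{\mathrm{KL}}(\nu\,\|\,\mathcal N(0,1))\le\zeta\implies J_{\lambda_0}(\nu)\ge\tfrac34e^{\lambda_0^2/2}.\tag{7}$$

Take $\delta=\min\{\delta_0/2,\zeta\eta/16\}$. Let $A'$ and $B'$ be the intersections of $A$ and $B$ with the ball of squared radius $(1+\eta)n$. They retain a $1-o(1)$ fraction of the measure. Let $\mu=\gamma(\cdot\mid A')$, so that $D_{\mathrm{KL}}(\mu\|\gamma)\le\delta n+1$. Put $\beta=h/(1-h^2)$, and let $\Psi(y)$ be $J_\beta$ of the law of $\langle x,y\rangle$ for $x\sim\mu$. We claim that

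$$\gamma\{y:\Psi(y)<\tfrac12e^{\lambda_0^2/2}\}\le e^{-\delta_0n}.\tag{8}$$

Suppose not. Then we can choose $y_1,\dots,y_k$ in this set, with each $y_j$ at distance $\ell_j\ge\sqrt{(1-\eta)n}$ from the span of its predecessors. Let $e_1,\dots,e_k$ be their Gram–Schmidt vectors and $\xi_j=\langle x,e_j\rangle$. Let $\nu_j$ be the conditional law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$.

By the chain rule, some $j$ satisfies

$$\mathrm E\,D_{\mathrm{KL}}(\nu_j\,\|\,\mathcal N(0,1))\le(\delta n+1)/k\le\zeta/4.$$

So (7) applies to $\nu_j$ with probability at least $3/4$. Now $\langle x,y_j\rangle$ equals $\ell_j\xi_j$ plus a function of $\xi_1,\dots,\xi_{j-1}$, and $\beta\ell_j\ge\lambda_0$. The properties of $J$ give $\Psi(y_j)\ge\mathrm EJ_{\lambda_0}(\nu_j)\ge\frac9{16}e^{\lambda_0^2/2}$. This contradiction proves (8).

On $A'\times B'$,

$$\frac{dP_{\pm h}}{dP_0}=(1-h^2)^{-n/2}\exp\Big(\pm\beta\langle x,y\rangle-\frac{h\beta}2(|x|^2+|y|^2)\Big)\ge(1-o(1))\,e^{-\lambda^2/2-\eta\lambda^2}e^{\pm\beta\langle x,y\rangle}.$$

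By Cauchy–Schwarz and (8), the geometric mean in the lemma is at least

$$(1-o(1))e^{-\lambda^2/2-\eta\lambda^2}\gamma(A')\int_{B'}\Psi\,d\gamma\ge(1-o(1))\tfrac12e^{-3\eta\lambda^2/2}\gamma(A)\gamma(B).$$

All $o(1)$ terms are uniform in $A$ and $B$, and $\frac12e^{-1/2}>\frac14$. ∎

**Lower bound.** We show that there are absolute constants $\tau,\delta>0$ with the following property for large $n$. If a protocol with $b'$ bits in total ends in a public verdict, and rejects each $(p_x,q_y)$ with probability within $\tau/\sqrt n$ of $1-\alpha_K(p_x,q_y)$, then $b'>\delta n$.

Let $x$ and $y$ be the sign vectors of a sample from $P_\rho$. Define $Z=n^{-1/2}\sum_ix_iy_i$ and $F(\rho)=2\sqrt n\,P_\rho[\text{reject}]$. By (6),

$$\tfrac1{400}\mathrm E_\rho Z_+-2\tau\le F(\rho)\le\mathrm E_\rho Z_++2\tau.\tag{9}$$

Write $f(u)=\mathrm E(u+G)_+$ for a standard Gaussian $G$. Since $\mathrm E_\rho x_iy_i=(2/\pi)\arcsin\rho$, the central limit theorem and bounded second moments give $\mathrm E_{u/\sqrt n}Z_+\to f(2u/\pi)$. Also $f(u)f(-u)\to0$ as $u\to\infty$. We can therefore fix $\lambda\ge1$, and then $\tau>0$, so that

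$$\sqrt{(f(2\lambda/\pi)+2\tau)(f(-2\lambda/\pi)+2\tau)}<\tfrac14\big(f(0)/400-2\tau\big).\tag{10}$$

Take $h$ and $\delta$ from Lemma 2. After fixing the protocol's randomness, the rejecting Gaussian inputs form a disjoint union of at most $2^{b'}$ rectangles. Those of $P_0$-measure below $e^{-\delta n}$ have total measure at most $2^{b'}e^{-\delta n}$. Lemma 2 applies to all the others. Cauchy–Schwarz over the rectangles and the randomness gives

$$\sqrt{F(h)F(-h)}\ge\tfrac14\big(F(0)-2\sqrt n\,2^{b'}e^{-\delta n}\big).$$

If $b'\le\delta n$, this contradicts (9) and (10) for large $n$. None of the constants depends on $K$.

Now take $c=\min\{\tau^2/16,\delta/2\}$, so that $\varepsilon\le\tau/(4\sqrt n)$, and put $\ell=\lceil\log_2(2n+1)\rceil$. Given an $\varepsilon$-optimal protocol, charge $K\ell$ bits for the drafts if they are shown. Then let Bob send $Y$ and Alice announce whether it is in her list. The rejection probability is within $\varepsilon$ of $1-\alpha_K$. Hence $b+K\ell+\ell+1>\delta n$, with the term $K\ell$ absent if the drafts are not shown. Part 2 follows for large $n_0$.

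For Remark 1, approximate marginals can raise the acceptance probability by at most $2\varepsilon$, which is within the tolerance. If the expected communication is at most $\bar b$ on every input, stop the protocol after $2\bar b\sqrt n/\tau$ bits. This changes the verdict with probability at most $\tau/(2\sqrt n)$, so $\bar b=\Omega(\sqrt n)$ for fixed $K$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Write $d=d_{\mathrm{TV}}(p,q)$. A point under $\max\{p,q\}$ is *common* if it lies under both distributions, and otherwise *Alice-only* or *Bob-only*. These types arrive at rates $1-d$, $d$ and $d$. We use two independent shared processes.

The first process searches for a Bob-only point. Divide time into unit slots. Each party records one bit per slot, indicating whether it contains a point under their distribution. Each of the two unequal bit patterns has probability

$$\pi_0=e^{-1}(1-e^{-d})\in[d/5,1/4].$$

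For every power of two $\ell$ with $1\le\ell\le2/\varepsilon$, reserve $\lceil16\ln(1/\varepsilon)\rceil$ blocks of $\ell$ slots, with all blocks disjoint. A block is *good* if the two strings differ in exactly one slot and Alice's bit there is zero. Let $G$ be the event that some block is good. On $G$, let $z^*$ be the first point under $q$ in the differing slot of the first good block. It is Bob-only.

If $d\ge\varepsilon$, one of our lengths satisfies $1/8<\ell\pi_0\le1/4$. A block of that length is good with probability $\ell\pi_0(1-2\pi_0)^{\ell-1}\ge1/16$, so $\Pr[G^c]\le\varepsilon$. Consequently $d\Pr[G^c]\le\varepsilon$ for every $d$.

In the second process, let $A_1,A_2,\dots$ and $B_1,B_2,\dots$ be the points under $p$ and under $q$ in time order. Put $k=\lceil\log_2(1/\varepsilon)\rceil$ and

$$E_B=\{A_1=B_j\text{ for some }2\le j\le k\},\qquad E_A=\{B_1=A_j\text{ for some }2\le j\le k\}.$$

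The event $E_B$ says that the sequence of types begins with between $1$ and $k-1$ Bob-only points, followed by a common point. The event $E_A$ is its mirror image. The two are disjoint and equally likely.

Alice outputs the token of $A_1$, which has law $p$. Bob outputs the token of $A_1$ on $G\cap E_B$, of $z^*$ on $G\cap E_A$, and of $B_1$ otherwise. His point is Bob-only with probability

$$d-\Pr[G]\Pr[E_B]+\Pr[G]\Pr[E_A]=d,$$

and is otherwise common. His choice depends only on types and times. Given these, common and Bob-only tokens have laws proportional to $\min\{p,q\}$ and $(q-p)_+$. Hence $Y\sim q$.

If $A_1$ is common, Bob selects it except in two cases: it is preceded by at least $k$ Bob-only points, or it is preceded by at least one and $G$ fails. The acceptance probability is therefore at least

$$1-d-2^{-k}-d\Pr[G^c]\ge1-d-2\varepsilon.$$

This is an oracle protocol. Alice's items are the pairs $(j,A_j)$ for $j\le k$ and her labeled block strings. Bob queries $(1,B_j)$ and $(j,B_1)$ for $j\le k$, and each of his block strings with a single one changed to zero. His list contains the tokens of $B_1,\dots,B_k$ and of the first point under $q$ after the start of each slot.

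Thus $m=O(\log^2(1/\varepsilon))$ and $Q,n=O(\varepsilon^{-1}\log(1/\varepsilon))$. Lemma 1 and a rescaling of $\varepsilon$ give the upper bound.

**Lower bound.** We use [10, Theorem 1], stated here with the sets complemented. Suppose Alice holds $S$, Bob holds $T$ and knows $|S|$, and $S\subsetneq T\subseteq\{1,\dots,n\}$. A one-way public-coin protocol that finds an element of $T\setminus S$ with failure probability at most $\delta\le1/2$ needs

$$\Omega\Big(\min\Big\{n,\ \log\tfrac1\delta\,\log^2\tfrac{n}{\log(1/\delta)}\Big\}\Big)$$

bits. We apply this with $\delta=2/n$, where it gives $\Omega(\log^3n)$.

Let $n=\lfloor(2\varepsilon)^{-1/3}\rfloor$, and let $D$ be a set of $n^2$ further tokens. Put $j=|T|-|S|$, and let $p$ be uniform on $S\cup D$. For a $j$-subset $E\subseteq D$, let $q_E$ be uniform on $T\cup(D\setminus E)$. Their distance is $d=j/(|S|+n^2)\ge1/(2n^2)$.

An $\varepsilon$-optimal protocol has $\Pr[Y\ne X]\le d+\varepsilon$ and $\Pr[Y\in T\setminus S]=d$. Each of the events $Y\in T\setminus S$ and $X\in E$ implies $Y\ne X$. Hence $\Pr[X\in E,\ Y\notin T\setminus S]\le\varepsilon$. Averaging over uniform $E$ and using $\Pr[X\in E]=d$ gives

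$$\Pr[Y\notin T\setminus S\mid X\in E]\le\varepsilon/d\le1/n.\tag{11}$$

Now let Alice run her side on $p$ and send $X$ with her message. With probability at least $1-1/n$, we have $X\in D$. Bob then chooses $E$ uniformly among the $j$-subsets of $D$ containing $X$, and runs his side on $q_E$.

Alice's side does not depend on $E$, and every element of $D$ lies in equally many $j$-subsets. Conditionally on $X\in D$, this experiment therefore has exactly the conditional law in (11). It finds an element of $T\setminus S$ with failure probability at most $2/n$, using $b+O(\log n)$ bits. Thus $b=\Omega(\log^3(1/\varepsilon))$. ∎

### A.5 Proof of Theorem 3

**Part 1.** Take the $\varepsilon$-optimal one-way protocol of Theorem 1 or 2, with messages of exactly $b$ bits. Include Bob's private randomness in the shared randomness. Alice independently draws $\lceil8K(b+\ln(1/\varepsilon))/\varepsilon\rceil$ pairs from $p^{\otimes2}$. Call a pair *split* if its entries differ.

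If at least $b$ pairs are split, she masks her message with a fresh shared uniform string. She arranges the $j$th split pair in increasing or decreasing order according to the $j$th masked bit, for $j\le b$. Given the drafts and the unordered pairs, these orders are independent and uniform. All transmitted tokens are therefore still i.i.d. from $p$.

If Bob sees at least $b$ split pairs, he recovers the message and runs the protocol. Otherwise he samples independently from $q$. Which case occurs is independent of the underlying protocol, so $Y\sim q$.

Let $x^*$ be a most likely token under $p$. If $1-p(x^*)\ge\varepsilon/K$, each pair is split with probability at least $\varepsilon/K$. By a Chernoff bound, Bob uses the fallback with probability at most $\varepsilon$.

Otherwise all $K$ drafts equal $x^*$ with probability at least $1-\varepsilon$. Then $\alpha_K\le q(x^*)+\varepsilon$, while the fallback accepts with probability at least $q(x^*)-\varepsilon$. In both cases the overall loss is at most $2\varepsilon$. Rescaling and substituting the bounds on $b$ proves part 1.

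**Part 2.** A strongly invariant verifier can be simulated without seeing any token. It yields a zero-bit protocol in which the drafts are not shown. For $K\ge2$, apply Theorem 1(2) with $n=\lceil n_0\rceil$. For $K=1$, apply Theorem 2 with a small constant $\varepsilon$. ∎

### A.6 Extension to drafts with different distributions

**Proposition 2.** *Let $K\ge2$, and suppose Alice's drafts must be independent with laws $p^{(1)},\dots,p^{(K)}$. There is a one-way protocol with exact marginals that is within $\varepsilon$ of the optimal acceptance probability $\alpha$ and uses $O(K^4\varepsilon^{-2}\log(K/\varepsilon))$ bits.*

*Proof.* Use the construction of Section 3 with $p=K^{-1}\sum_kp^{(k)}$ and $t=\lceil K^2/\varepsilon^2\rceil$. Let $D=\lceil2K^2/\varepsilon\rceil$. On the support of $v$, put $\pi_k(x)=\lfloor Dp^{(k)}(x)/v(x)\rfloor/D$. Then $\sum_k\pi_k\le1$, and $v\pi_k\le p^{(k)}$ has total mass at least $1-\varepsilon/K$. Let $\bar p^{(k)}$ be its normalization.

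Alice privately and independently gives each $z_i$ color $k$ with probability $\pi_k(x_i)$, leaving it uncolored with the remaining probability. Her $k$th provisional draft comes from a uniform point of color $k$, or directly from $\bar p^{(k)}$ if there is none. The color classes are independent Poisson processes [12], so these drafts are independent with laws $\bar p^{(k)}$. Since $\bigotimes_kp^{(k)}\ge(1-\varepsilon)\bigotimes_k\bar p^{(k)}$, the replacement in step 2 restores the required law.

When $C\le4Kt$, Alice adds all the numbers $\pi_k(x_i)$ to the header, at a cost of $O(K^2t\log D)$ bits. Bob then knows the conditional law of her indices given $\Pi$, and couples it optimally with $\hat q$. The proof that $Y\sim q$ and the use of Lemma 1 are unchanged.

To bound the acceptance probability, take $\tilde a$ from A.1 and define

$$G(s)=1-\prod_k(1-\min\{s_k,1\}),\qquad V_0(S)=\frac1t\sum_{i\notin S}\tilde a(x_i),\qquad V_k(S)=\frac1t\sum_{i\in S}\pi_k(x_i).$$

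The function $G$ is monotone and $1$-Lipschitz in $\ell_1$. Let $C_k(S)$ count the points of color $k$ indexed by $S$. Write $C_k$ and $V_k$ for the values on the full index set.

With $0/0=0$, we have $C_k(S)/C_k\ge C_k(S)/t-(C_k/t-1)_+$. Given $\Pi$, the variable $C_k(S)/t$ has mean $V_k(S)$ and variance at most $V_k/t$. The indices therefore meet $S$ with conditional probability at least $G(V_1(S),\dots,V_K(S))-\Delta_1$, where

$$\Delta_1=\sum_k\big(2\sqrt{V_k/t}+(V_k-1)_+\big),\qquad\mathrm E\Delta_1\le3K/\sqrt t\le3\varepsilon.$$

Let $\mathcal Z$ be the convex set of vectors

$$\sum_xv(x)\big((1-\chi(x))\tilde a(x),\ \chi(x)\pi_1(x),\dots,\chi(x)\pi_K(x)\big),\qquad\chi:\Omega\to[0,1].$$

Its support function at $\lambda$ is $\sum_xv(x)f_\lambda(x)$, where $f_\lambda=\lambda_0\tilde a+(\sum_k\lambda_k\pi_k-\lambda_0\tilde a)_+$. By duality, every $(V_0(S),\dots,V_K(S))$ is within $\ell_1$ distance

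$$\Delta_2=\sup_{\|\lambda\|_\infty\le1}\Big(\frac1t\sum_if_\lambda(x_i)-\sum_xv(x)f_\lambda(x)\Big)$$

of $\mathcal Z$.

The linear term of $f_\lambda$ contributes at most $1/\sqrt t$ to $\mathrm E\Delta_2$. For the other term, symmetrize with an independent copy of the process. This gives a Poisson process of twice the intensity with independent uniform signs. The contraction principle [14, Chapter 4] says that applying a $1$-Lipschitz map to each summand does not increase the expected supremum of such a signed sum, so we may remove the positive part. Each of the $K+1$ resulting coordinate sums has variance at most $2t$. Thus

$$\mathrm E\Delta_2\le\frac{1+\sqrt2(K+1)}{\sqrt t}\le3\varepsilon.$$

Any coupling satisfies $\Pr[\text{accept},\,Y=x]\le\min\{q(x),v(x)\}$. Splitting the acceptance indicator with weights $1-\chi(Y)$ and $\chi(Y)$ gives

$$\alpha\le\sum_x(1-\chi(x))\min\{q(x),v(x)\}+\mathrm E\Big[1-\prod_k(1-\chi(X^{(k)}))\Big].$$

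Hence $\alpha\le w_0+G(w_1,\dots,w_K)+2\varepsilon$ for every $w\in\mathcal Z$.

On $\{C<4Kt,\ C'<2Mt\}$, formula (1) now bounds the conditional acceptance probability of the provisional drafts below by

$$\alpha-2\varepsilon-\Big(1-\frac t{W+1}\Big)_+-\Delta_1-\Delta_2.$$

As in A.1, this event fails with probability at most $\varepsilon$, and each error term has mean $O(\varepsilon)$. Step 2 and hashing lose another $2\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎
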